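\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\LARGE\bf Decay of Sensitivity Is Necessary for Scalable Temporal Decomposition\\ and Undecidable for Constrained Linear Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Overlapping temporal decomposition converges when the effect of boundary perturbations on an optimal trajectory decays along the horizon. We show that this decay is also necessary for any local method to converge at a horizon-independent rate. It is always exponential, it is equivalent to a turnpike property between pairs of solutions, and it has a finite-horizon certificate. Our main result is that the decay is nevertheless undecidable, already for well-conditioned, strictly convex linear quadratic problems with four states and lower bounds on the inputs. It is also undecidable whether some overlap makes the decomposition converge, and the required overlap has no computable bound. A weaker, H\"older form of decay holds for the states of all null-controllable problems of this class at every exponent below $1/2$, and is undecidable at every exponent from $1/2$ to $1$. We give a two-state example for which no overlap yields convergence.
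\end{abstract}

\section{Introduction}\label{sec:intro}

An optimal control problem (OCP) with a long horizon can be distributed over many processors by cutting the horizon into overlapping windows. In the scheme of Shin, Faulwasser, Zanon, and Zavala \cite{sfzz}, each window receives an initial state and a terminal adjoint from its neighbors. They proved that a sufficiently large overlap gives convergence if the OCP has \emph{asymptotic decay of sensitivity} (ADS), and they verified ADS for unconstrained single-input linear quadratic (LQ) problems. They expected this to extend to LQ problems with inequality constraints, proposed simulations for checking ADS in general, and left open its relation to time-varying turnpikes.

This paper addresses all three points. We first show, for nonlinear OCPs, that ADS is exactly the condition under which a local method can converge at a rate independent of the horizon, and we identify the equivalent turnpike property. Our main theorem then concerns LQ problems with lower bounds on the inputs. For these, ADS can fail, the scheme can fail to converge for every overlap, and \emph{no algorithm can tell whether this happens}. The instances have four states and a stage Hessian with condition number at most three. Any state can be reached from any other in one admissible step, and an exponential turnpike estimate holds. Feasibility and stability are therefore never in question. Finally, we determine how much decay survives under such constraints. The threshold is the H\"older exponent $1/2$.

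Exponential decay of sensitivity is known for equality-constrained OCPs under uniform controllability and second-order conditions \cite{na2020,na2022,shin2021}. It underlies the convergence results in \cite{na2022,zhao,bhan}. The results for inequality constraints assume controllability along the active sets that occur \cite{xu}, or use singular values taken over those active sets \cite{shin2020}. An example in \cite{lin} shows that constraints can destroy decay when the costs vary in time. Estimates that compare a solution with a steady state, rather than with an arbitrary second solution, are given in \cite{damm,sperl}.

The closest undecidability results concern global stability of saturated systems \cite{bbkt} and of linear model predictive control with a fixed horizon \cite{lofberg}. There, a feedback loop performs the computation. Here it takes place inside a single convex program and affects that program's sensitivity. Like \cite{bbkt}, we use Hooper's theorem \cite{hooper} and the piecewise affine simulation of Turing machines \cite{kcg}. We make prescribed dynamics optimal by subtracting a cost-to-go, as in \cite{boldrin}. Our finite-horizon certificate is modeled on the finite-volume criteria of statistical mechanics \cite{dobrushin}.

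Section \ref{sec:setting} fixes the setting, and Section \ref{sec:main} characterizes ADS. Section \ref{sec:LQ} proves the main theorem and the H\"older threshold. Section \ref{sec:example} gives the two-state example.

\section{Basic Definitions and Setting}\label{sec:setting}

Let $\I_{M:N}:=\mathbb{Z}\cap[M,N]$. For \emph{boundary data} $d=(x_M^*,\lambda_N^*)$, consider
\begin{subequations}\label{eq:ocp}
\begin{align}
\min\;&\sum_{i=M}^{N-1}\ell(x_i,u_i)+(\lambda_N^*)^\top x_N\\
\text{s.t. }&x_M=x_M^*,\quad x_{i+1}=f(x_i,u_i),\\
&g(x_i,u_i)\le0,\quad i\in\I_{M:N-1},
\end{align}
\end{subequations}
with $x_i\in\R^{n_x}$ and $u_i\in\R^{n_u}$. The adjoints $\lambda_i$ are signed so that $\lambda_N=\lambda_N^*$. We write $z_i:=(x_i,\lambda_i)$ and $w_i:=(x_i,u_i)$. The norm $\|\cdot\|$ is Euclidean, and $\one$ is a vector of ones. Inequalities, maxima, $|\cdot|$, and $[\cdot]_+:=\max(\cdot,0)$ act entrywise on vectors.

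\begin{assumption}\label{ass:1}
There are sets $X,\Lambda\subseteq\R^{n_x}$ such that, for all $M<N$ and $d\in X\times\Lambda$, exactly one trajectory $z_{M:N}$ with values in $X\times\Lambda$ satisfies the KKT conditions of \eqref{eq:ocp}. For each fixed $N-M$, it is Lipschitz in $d$.
\end{assumption}

We call this trajectory the \emph{solution}. The KKT conditions are stagewise, so the restriction of a solution to a subinterval is again a solution. The prefix $\Delta$ denotes the difference between two solutions on the same interval. Let $\Gamma(j,k)$ be the Lipschitz constant of $d\mapsto z_j$ on $\I_{0:j+k}$, in the maximum norm, and let $\bar\Gamma_n:=\max\{1,\max_{1\le j+k\le n}\Gamma(j,k)\}$.

The scheme of \cite{sfzz} partitions $\I_{M:N}$ into consecutive blocks $\I_{M_k:N_k}$, $k\in\I_{1:K}$. For an overlap $\omega\ge1$, put $M_k^\omega:=\max(M_k-\omega,M)$ and $N_k^\omega:=\min(N_k+\omega,N)$. Starting from a guess with values in $X\times\Lambda$, it iterates
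\begin{equation}\label{eq:scheme}
\begin{gathered}
z^{(t+1)}_{M_k:N_k}:=\text{restriction of the solution on }\I_{M_k^\omega:N_k^\omega}\\
\text{with boundary data }\big(x^{(t)}_{M_k^\omega},\lambda^{(t)}_{N_k^\omega}\big).
\end{gathered}
\end{equation}
At $M$ and $N$, the true data are used. We call a partition \emph{regular} if $K\ge2$ and every block has more than $\omega$ indices.

More generally, a \emph{local method} assigns to each interval a set of trajectories, and to each $d$ a map $\mathcal T_d$ of this set into itself that fixes the solution $z^*(d)$. The trajectories may carry further stage variables, such as inputs. We require constants $r,s\ge1$, independent of the interval, such that
\begin{equation}\label{eq:local}
\|(\mathcal T_dz-\mathcal T_{\tilde d}\tilde z)_i\|_\infty\le s\max\Big\{\max_{|j-i|\le r}\|z_j-\tilde z_j\|_\infty,\,b_i\Big\}.
\end{equation}
Here $b_i:=\|d-\tilde d\|_\infty$ if $i$ is within distance $r$ of an end, and $b_i:=0$ otherwise. Scheme \eqref{eq:scheme} is local when its blocks have bounded length. A local method \emph{converges uniformly} if
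\[
\|\mathcal T_d^tz-z^*(d)\|_\infty\le\beta_t\|z-z^*(d)\|_\infty
\]
for a sequence $\beta_t\to0$ independent of the interval, $d$, and $z$.

\section{Convergence Results}\label{sec:main}

\begin{property}[ADS \cite{sfzz}]\label{prop:ads}
There is a sequence $\varepsilon_i\to0$ such that any two solutions on any interval $\I_{M:N}$ satisfy
\[
\|\Delta z_i\|_\infty\le\varepsilon_{i-M}\|\Delta x_M\|_\infty+\varepsilon_{N-i}\|\Delta\lambda_N\|_\infty.
\]
\end{property}

Property \ref{prop:ads} implies the Lipschitz part of Assumption \ref{ass:1}, so that part excludes no problem with ADS.

\begin{theorem}[Characterization]\label{thm:char}
Under Assumption \ref{ass:1}, the following are equivalent.
\begin{enumerate}
\item[(a)] Property \ref{prop:ads} holds with $\varepsilon_i=C\rho^i$ for some $\rho<1$.
\item[(b)] Property \ref{prop:ads} holds.
\item[(c)] For all large $\omega$, each iteration of \eqref{eq:scheme} at least halves the maximum-norm error, for all intervals, partitions, and data.
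\item[(d)] Some local method converges uniformly.
\item[(e)] There is an $n$ such that, for any two solutions, at most $n$ indices satisfy $\|\Delta z_i\|_\infty>\frac12\|\Delta d\|_\infty$.
\item[(f)] There is a $T\ge1$ with $\Gamma(j,k)<1$ for all $j,k\in\I_{T:2T}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (a)$\Rightarrow$(b) and (c)$\Rightarrow$(d) are immediate. The implication (b)$\Rightarrow$(c) is \cite[Theorem 1]{sfzz}: each boundary value of a subproblem is exact or lies $\omega$ stages outside the block, so the error is multiplied by at most $2\sup_{i\ge\omega}\varepsilon_i$. Below, $\delta:=\|\Delta d\|_\infty$.

(d)$\Rightarrow$(e). Apply $\mathcal T_d$ repeatedly to $\tilde z:=z^*(\tilde d)$, which is fixed by $\mathcal T_{\tilde d}$. By \eqref{eq:local} and induction, $\mathcal T_d^t\tilde z-\tilde z$ has norm at most $s^t\delta$ and vanishes at indices farther than $rt$ from both ends. The first fact gives
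\[
\|\Delta z\|_\infty\le s^t\delta+\beta_t\|\Delta z\|_\infty.
\]
Choosing $t_1$ with $\beta_{t_1}\le\frac12$ yields $\|\Delta z\|_\infty\le2s^{t_1}\delta$. The second fact now gives $\|\Delta z_i\|_\infty\le2\beta_ts^{t_1}\delta$ for all but $2rt+2$ indices. Take $t$ large.

(e)$\Rightarrow$(f). Call $i$ good if $\|\Delta z_i\|_\infty\le\delta/2$. Any other index lies in a subinterval of length at most $n+1$ whose ends are good or are the corresponding original ends. Hence $\|\Delta z_i\|_\infty\le\bar\Gamma_{n+1}\delta$ for all $i$. Moreover, there is a good index within distance $n$ of each end of a long interval. Restricting to the interval between these two indices at least halves $\delta$. After $q$ repetitions, we obtain $\Gamma(j,k)\le2^{-q}\bar\Gamma_{n+1}$ for $j,k\ge q(n+1)$.

(f)$\Rightarrow$(a). Let $c\in(0,1)$ bound the finitely many constants in (f), and put $\rho:=c^{1/(2T)}$. Suppose first that $M+T\le i\le N-T$. Choose $M=i_0<\dots<i_J=N$ with gaps in $\I_{T:2T}$ and with $i=i_j$ for some $j$. Put $e_0:=\|\Delta x_M\|_\infty$, $e_J:=\|\Delta\lambda_N\|_\infty$, and $e_k:=\|\Delta z_{i_k}\|_\infty$ otherwise. Then
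\[
e_k\le c\max(e_{k-1},e_{k+1}),\qquad0<k<J.
\]
Starting at $j$, move repeatedly to the neighbor with the larger value. Each move gains a factor $c$. If no end is ever reached, then $e_j=0$. In either case,
\[
\|\Delta z_i\|_\infty\le\max(c^je_0,c^{J-j}e_J)\le\rho^{i-M}e_0+\rho^{N-i}e_J.
\]
For the remaining indices, apply $\bar\Gamma_{2T}$ on $\I_{M:M+T}$ or $\I_{N-T:N}$, or on the whole interval if $N-M<2T$. This proves (a) with $C=\bar\Gamma_{2T}\rho^{-2T}$.
\end{proof}

\begin{remark}
Condition (e) says that every solution is a time-varying turnpike for every other one, with a tolerance proportional to their boundary mismatch. By (d)$\Rightarrow$(c), damping or other local changes to \eqref{eq:scheme} cannot enlarge the class of problems on which uniform convergence is attainable. Condition (f) certifies ADS for all horizons using only horizons up to $4T$.
\end{remark}

\section{Linear Quadratic Problems}\label{sec:LQ}

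From now on $M=0$, and the problem has the following form.

\begin{assumption}\label{ass:2}
We have $f(x,u)=Ax+Bu$ and $\ell(w)=\frac12w^\top Hw$ with $H\succ0$. The only inequalities are $u\ge-\tau\one$, where $\tau\ge0$.
\end{assumption}

Besides the dynamics and the bounds, the KKT conditions are
\begin{subequations}\label{eq:kkt}
\begin{align}
\lambda_i&=\nabla_x\ell(w_i)+A^\top\lambda_{i+1},\label{eq:adj}\\
\mu_i&:=\nabla_u\ell(w_i)+B^\top\lambda_{i+1}\ge0,\\
0&=\mu_i^\top(u_i+\tau\one).
\end{align}
\end{subequations}
Eliminating the states gives a feasible, strictly convex quadratic program. Hence $(w,\lambda)$ is unique, and it is a continuous piecewise affine function of $(d,\tau)$ with finitely many polyhedral pieces \cite{bemporad}. Thus Assumption \ref{ass:1} holds with $X=\Lambda=\R^{n_x}$. Multiplying $(d,\tau)$ by a positive number multiplies $(w,\lambda)$ by that number.

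A Turing machine is \emph{mortal} if it halts from every configuration, where the state and the entire infinite tape are arbitrary. Hooper \cite{hooper} proved that mortality is undecidable.

\begin{theorem}[Main theorem]\label{thm:main}
Fix rational $\tau\ge0$ and $\gamma\ge2$. From any Turing machine, one can compute a rational instance of Assumption \ref{ass:2} with $n_x=4$ and
\begin{gather*}
A=\operatorname{diag}(0,0,0,\gamma),\qquad\tfrac12I\preceq H\preceq\tfrac32I,\\
\{Bu:u\ge0\}=\R^4,
\end{gather*}
that has the following properties.
\begin{enumerate}
\item[(i)] If the machine is mortal, Property \ref{prop:ads} holds.
\item[(ii)] If the machine runs for $N$ steps from some configuration, there are boundary data on $\I_{0:N}$ such that, for every overlap, every regular partition, and almost every initial guess, the iterates \eqref{eq:scheme} do not converge.
\end{enumerate}
\end{theorem}

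Call an overlap \emph{sufficient} if \eqref{eq:scheme} converges for all horizons, regular partitions, data, and guesses. No rate is required.

\begin{corollary}\label{cor:und}
For rational instances of Assumption \ref{ass:2}, Property \ref{prop:ads} is semidecidable but undecidable. The existence of a sufficient overlap is undecidable. No computable function of the instance bounds the least sufficient overlap on the instances with Property \ref{prop:ads}. The negative statements hold already for $n_x=4$.
\end{corollary}

\begin{proof}
Each $\Gamma(j,k)$ is the largest induced norm among the full-dimensional pieces of a rational piecewise affine map. It can be computed by enumerating active sets. A search for $T$ in Theorem \ref{thm:char}(f) therefore terminates exactly when Property \ref{prop:ads} holds.

A mortal machine gives Property \ref{prop:ads}, and hence a sufficient overlap. A run of $2\omega+1$ steps shows that $\omega$ is not sufficient, by (ii) with two blocks of $\omega+1$ indices. An immortal machine thus gives neither a sufficient overlap nor Property \ref{prop:ads}.

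Finally, given a computable bound $\bar\omega$, a machine would be mortal exactly when it has no run of $2\bar\omega+1$ steps. This is decidable, because such a run reads finitely many cells.
\end{proof}

To prove Theorem \ref{thm:main}, we let three states simulate the machine on a geometrically shrinking scale. The fourth state is unstable. While the simulation lasts, the actuators of this state stay at their bounds unless its adjoint is large. We need four lemmas, of which the first is an energy estimate.

\begin{lemma}\label{lem:energy}
For two solutions, $V_i:=\Delta\lambda_i^\top\Delta x_i$ satisfies
\begin{equation}\label{eq:diss}
V_i-V_{i+1}\ge\Delta w_i^\top H\Delta w_i.
\end{equation}
Suppose also that, for some $L$ and $c$,
\begin{equation}\label{eq:obs}
\|\Delta\lambda_i\|\le c\sum_{j=i}^{i+L-1}\|\Delta w_j\|,\qquad0\le i\le N-L.
\end{equation}
Then $\|\Delta z_{0:N}\|\le c'\|\Delta d\|$, where $c'$ depends only on $A,B,H,L$, and $c$.
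\end{lemma}

\begin{proof}
By \eqref{eq:kkt}, $V_i-V_{i+1}=\Delta w_i^\top H\Delta w_i-\Delta\mu_i^\top\Delta u_i$. Complementarity gives $\Delta\mu_i^\top\Delta u_i\le0$, which proves \eqref{eq:diss}.

Use \eqref{eq:obs} for $i\le N-L$, \eqref{eq:adj} for the remaining adjoints, and the dynamics for $\Delta x_N$. This gives
\begin{equation}\label{eq:l2}
\|\Delta z_{0:N}\|^2\le c_1\big(\|\Delta w_{0:N-1}\|^2+\|\Delta d\|^2\big).
\end{equation}
Summing \eqref{eq:diss} gives
\[
\lambda_{\min}(H)\|\Delta w_{0:N-1}\|^2\le V_0-V_N\le\|\Delta z_{0:N}\|\,\|\Delta d\|.
\]
Substitute this into \eqref{eq:l2} and solve the quadratic inequality.
\end{proof}

We now define the family of problems used in the proof. The state is $x=(\xi,y)$ with $y$ scalar, and the input is $u=(a,b,v^+,v^-)$. Given matrices $W,C,E,D$, put
\[
e:=a+b,\qquad s:=v^++v^-,\qquad\phi:=E\xi+De.
\]
We call the entries of $\phi$ \emph{gates}. The dynamics and cost are
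\begin{subequations}\label{eq:family}
\begin{align}
\xi_{i+1}&=Ce_i,\qquad y_{i+1}=\gamma y_i+\one^\top(v_i^+-v_i^-),\\
\ell&=\tfrac12\|w\|^2+\tfrac12\|W\xi\|^2-(a-b)^\top W\xi\nonumber\\
&\quad-\tfrac12\|Ce\|^2+s^\top\phi.
\end{align}
\end{subequations}
We assume that $\gamma\ge2$ and that $\ell$ is positive definite. The latter holds when the four matrices are small.

Write $\lambda_i=(\xi_i+r_i,p_i)$ and $\chi_i:=C^\top r_{i+1}+D^\top s_i$. Since $Ce_i=\xi_{i+1}$, the bounds and conditions \eqref{eq:kkt} become
\begin{subequations}\label{eq:gk}
\begin{align}
a_i&=\max(W\xi_i-\chi_i,-\tau\one),\label{eq:a}\\
b_i&=\max(-W\xi_i-\chi_i,-\tau\one),\label{eq:b}\\
r_i&=W^\top(W\xi_i-a_i+b_i)+E^\top s_i,\label{eq:r}\\
v_i^\pm&=\max(-\phi_i\mp p_{i+1}\one,-\tau\one),\label{eq:v}\\
p_i&=y_i+\gamma p_{i+1}.\label{eq:p}
\end{align}
\end{subequations}
If $\tau=0$ and $\chi_i=0$, then $a_i-b_i=W\xi_i$ and $e_i=|W\xi_i|$. In that case, $\xi$ follows the nonlinear map
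\[
\Phi(\xi):=C|W\xi|.
\]
We call stage $i$ \emph{shut} if $\phi_i>(|p_{i+1}|+\tau)\one$. At a shut stage, $v_i^+=v_i^-=-\tau\one$.

\begin{lemma}\label{lem:open}
Suppose there is an $L$ such that no solution for \eqref{eq:family} has $L$ consecutive shut stages. Then Property \ref{prop:ads} holds.
\end{lemma}

\begin{proof}
Join two boundary data by a segment. Divide it into finitely many subsegments such that, in the interior of each, the solution is affine and every entry of every $\phi_i\pm p_{i+1}\one-\tau\one$ has constant sign. Fix a subsegment, and let $\Delta$ refer to its endpoints.

For $i\le N-L$, some stage $j\in\I_{i:i+L-1}$ is not shut in the interior of this subsegment. By \eqref{eq:v}, there are a gate $k$ and a sign such that
\[
v^\pm_{j,k}=-\phi_{j,k}\mp p_{j+1}
\]
throughout the subsegment. Thus $|\Delta p_{j+1}|$ is at most a constant times $\|\Delta w_j\|$. Applying \eqref{eq:p} at most $L$ times bounds $\Delta p_i$ as in \eqref{eq:obs}. The other entries of $\Delta\lambda_i$ equal $\nabla_\xi\ell(\Delta w_i)$. Hence \eqref{eq:obs} holds with a constant independent of $N$ and the subsegment.

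Apply Lemma \ref{lem:energy} on each subsegment and add the bounds. This gives $\|\Delta z_{0:N}\|\le c'\|\Delta d\|$ for the original pair, which implies Theorem \ref{thm:char}(e).
\end{proof}

\begin{lemma}\label{lem:div}
Let the first row of $D$ be zero. Let $\xi_0,\dots,\xi_N$ be an orbit of $\Phi$. Suppose that all entries of $E\xi_i+D|W\xi_i|$, $0\le i<N$, are positive, except that the first entry is negative at $i=0$. Then there is a $c>0$ such that, for the data
\[
x_0^*=c(\xi_0,0),\qquad\lambda_N^*=c(\xi_N,0),
\]
the following holds. For every overlap and regular partition, the iterates \eqref{eq:scheme} fail to converge from every guess outside a proper linear subspace. If $\tau=0$, any $c>0$ works.
\end{lemma}

\begin{proof}
\emph{Step 1: the scalar subsystem.} Consider any solution on an interval $\I_{m:n}$. By \eqref{eq:v}, it satisfies
\begin{equation}\label{eq:scalar}
y_{i+1}=\gamma y_i-\kappa_ip_{i+1},\qquad p_i=y_i+\gamma p_{i+1}
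\end{equation}
for some numbers $\kappa_i\ge0$. We may take $\kappa_i>0$ whenever a gate at stage $i$ is negative.

With these numbers frozen, \eqref{eq:scalar} is an invertible linear recursion. Running it backward from $(y_n,p_n)=(1,0)$ gives a sequence $(y',p')$ with
\[
y_i'>0\text{ for all }i,\qquad p_i'>0\text{ for }i<n.
\]
Running it forward from $(y_m,p_m)=(0,1)$ gives a sequence $(y'',p'')$ with
\[
y_i''\le0,\qquad p_i''>0\qquad\text{for all }i.
\]
If $\kappa_m>0$, then $y_i''<0$ for $i>m$. The two sequences are independent, so the given solution satisfies
\begin{equation}\label{eq:basis}
(y_i,p_i)=\frac{y_m}{y_m'}(y_i',p_i')+\frac{p_n}{p_n''}(y_i'',p_i'').
\end{equation}

\emph{Step 2: the exact solution.} Let $\tau=0$ and $c=1$. Take the given orbit together with $a_i=[W\xi_i]_+$, $b_i=[-W\xi_i]_+$, $y=p=0$, $v_i^\pm=[-\phi_i]_+$, $r_0=E^\top s_0$, and $r_i=0$ for $i\ge1$. Only the first entry of $s_0$ is nonzero, and $s_i=0$ for $i\ge1$. Hence all $\chi_i$ vanish and \eqref{eq:gk} holds.

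For the same data and a small bound $\tau'>0$, we still have $y=p=0$ by \eqref{eq:basis}. By continuity, the exceptional gate is negative and all others exceed $\tau'$. A prescribed $\tau>0$ is reached by scaling with $c=\tau/\tau'$. In all cases, the exact solution has $y=p=0$, its first gate at stage $0$ is negative, and all its other gates exceed $\tau$.

\emph{Step 3: the error never vanishes.} For each iterate, define
\[
Y_k:=\gamma^{-M_k^\omega}y_{M_k^\omega},\qquad P_k:=\gamma^{N_k^\omega}p_{N_k^\omega},
\]
with the true values $Y_1=P_K=0$. By regularity, $M_{k+1}^\omega$ and $N_{k-1}^\omega$ lie in block $k$. Subproblem $k$ therefore reads $(Y_k,P_k)$ and writes $(Y_{k+1},P_{k-1})$.

Suppose the pair it reads is nonzero. For $1<k<K$, the pair it writes is nonzero by \eqref{eq:basis}, because $y_i'p_j''-y_i''p_j'>0$ for all $i,j$. For $k=K$, we obtain $P_{K-1}\ne0$ because $N_{K-1}^\omega<N$. For $k=1$, the first gate at stage $0$ depends only on $x_0^*$, so it is negative in every iteration. Thus $\kappa_0>0$, and $M_2^\omega\ge1$ gives $Y_2\ne0$. Consequently, $(Y^{(0)},P^{(0)})\ne0$ implies $(Y^{(t)},P^{(t)})\ne0$ for all $t$.

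\emph{Step 4: convergence would make it vanish.} Suppose the iterates converge. By continuity, the limit is a fixed point. At a fixed point, subproblems $k$ and $k+1$ have the same boundary data on $\I_{M_{k+1}^\omega:N_k^\omega}$, so they agree there. The limit therefore satisfies all KKT conditions and is the exact solution.

For large $t$, the subproblem solutions are close to the exact one. By Step 2 and \eqref{eq:v}, they obey \eqref{eq:scalar} with $\kappa_0=2$ and $\kappa_i=0$ for $i\ge1$. Thus $\gamma^{-i}y_i$ is constant for $i\ge1$ within each subproblem, and $\gamma^ip_i-\gamma^{i+1}p_{i+1}=\gamma^iy_i$. Define
\[
m_1:=\frac{\gamma^2}{2}+\sum_{i=1}^{N_1^\omega-1}\gamma^{2i},\qquad
m_k:=\sum_{i=N_{k-1}^\omega}^{N_k^\omega-1}\gamma^{2i}\quad(k\ge2).
\]
Summing over stages, and using $y_1=-2p_1$ in the first subproblem, gives
\begin{equation}\label{eq:linear}
\begin{aligned}
m_1Y_2^{(t+1)}&=-P_1^{(t)},\\
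Y_{k+1}^{(t+1)}&=Y_k^{(t)},&&2\le k<K,\\
P_{k-1}^{(t+1)}&=P_k^{(t)}+m_kY_k^{(t)},&&2\le k\le K.
\end{aligned}
\end{equation}
Eliminating all variables except $Y_2$ yields, for large $t$,
\[
\sum_{k=1}^Km_kY_2^{(t+2K-2k)}=0.
\]
Put $n:=N_{K-1}^\omega$. Since $2\le n<N$ and $\gamma\ge2$,
\[
\sum_{k<K}m_k\le\frac{\gamma^2}{2}+\frac{\gamma^{2n}}{\gamma^2-1}\le\Big(\frac18+\frac13\Big)\gamma^{2n}\le\frac{m_K}{2}.
\]
Hence $|Y_2^{(t)}|\le\frac12\sup_{t'>t}|Y_2^{(t')}|$ for all large $t$. The sequence is bounded, so it is eventually zero. By \eqref{eq:linear}, so is $(Y^{(t)},P^{(t)})$. Step 3 now forces $(Y^{(0)},P^{(0)})=0$, which defines a proper subspace.
\end{proof}

The last lemma expresses a machine through one layer of absolute values in three dimensions.

\begin{lemma}\label{lem:code}
From a Turing machine, one can compute rational matrices $W_0\in\R^{n_e\times3}$ and $C_0,G_0\in\R^{3\times n_e}$, and rational $c_0,c_1>0$, with the following properties. Put
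\[
G(\zeta):=G_0|W_0(1,\zeta)|,\qquad\Omega:=\{\zeta\in\R^2:G(\zeta)\ge0\}.
\]
\begin{enumerate}
\item[(i)] We have $\min_kG_k(\zeta)\le c_1-\|\zeta\|_\infty$. On $\Omega$, we have $C_0|W_0(1,\zeta)|=(1,F(\zeta))$ for a map $F:\Omega\to\R^2$.
\item[(ii)] A run of $N\le\infty$ steps yields an orbit of $F$ with $G(\zeta_i)\ge c_0\one$ for $0\le i<N$.
\item[(iii)] An infinite orbit of $F$ in $\Omega$ yields an infinite run.
\item[(iv)] The first row of $W_0$ is $(1,0,0)$. Column $j$ of $C_0$ is zero if $j=1$ or if column $j$ of $G_0$ is nonzero. All six signed unit vectors are columns of $C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Store the tape in two infinite stacks over $\{0,\dots,S-1\}$, with the scanned symbol on top of the right stack. A right move pops the right stack and pushes on the left. A left move pops and pushes on the right stack, then uses an auxiliary state to transfer one symbol from left to right. This preserves mortality and does not shorten runs. Number the states $q=0,1,\dots$. Each state $q$ pops a fixed stack $k(q)\in\{1,2\}$. The instruction for $(q,\sigma)$, if it exists, pushes a symbol $\sigma'$ on a stack $k'$ and enters a state $q'$.

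Put $\beta:=2S+1$ and $\pi_\sigma(t):=(t+2\sigma+1)/\beta$. The intervals $J_\sigma:=\pi_\sigma([0,1])$ are disjoint and lie in $[1/\beta,1-1/\beta]$. To each instruction, assign the rectangle
\[
\{(3q+t_1,3q+t_2):t\in[0,1]^2,\ t_{k(q)}\in J_\sigma\}.
\]
Let $\Omega$ be the union of these rectangles. On such a rectangle, $F$ applies $\pi_\sigma^{-1}$ to $t_{k(q)}$, then applies $\pi_{\sigma'}$ to $t_{k'}$, and replaces $q$ by $q'$.

Encode a stack $\sigma_0\sigma_1\cdots$ as $\sum_j(2\sigma_j+1)\beta^{-j-1}$. Runs then become orbits of $F$. Conversely, decode $t\in[0,1]$ by repeatedly reading the $\sigma$ with $t\in J_\sigma$ and replacing $t$ by $\pi_\sigma^{-1}(t)$. Once no such $\sigma$ exists, fill the remaining word with zeros. Decoding turns each application of $F$ on $\Omega$ into one instruction, which proves (iii).

Let $Z_1,Z_2$ be the coordinate projections of $\Omega$, and define
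\begin{align*}
G_k(\zeta)&:=\operatorname{dist}(\zeta_k,\R\setminus Z_k)-\operatorname{dist}(\zeta_k,Z_k),\quad k=1,2,\\
G_3(\zeta)&:=1-|\zeta_1-\zeta_2|.
\end{align*}
On $Z_1\times Z_2$, the condition $G_3\ge0$ holds exactly when both coordinates belong to the same state. Hence $\{G\ge0\}=\Omega$. Codes of nonhalting configurations satisfy $G\ge\beta^{-2}\one$, which gives (ii). The inequality in (i) holds with $c_1:=\max_\Omega\|\zeta\|_\infty$.

For $k=1,2$, the function $G_k$ is piecewise affine in $\zeta_k$, with slopes $1$ and $-1$ at the two infinities. It is therefore a constant plus a linear combination of terms $|\zeta_k-t_j|$, where the $t_j$ are its rational breakpoints. Thus every entry of $G$ is a combination of absolute values of affine functions.

The same is true of $F$ on $\Omega$. Order the rectangles lexicographically by $(q,\sigma)$, and let $F_1,\dots,F_J$ be the corresponding affine maps. For each $j<J$, a horizontal or vertical line strictly separates the first $j$ rectangles from the others. Let $l_j$ be a rational affine function that is negative on the first group and positive on the second. On $\Omega$,
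\[
F=\tfrac12(F_1+F_J)+\tfrac12\sum_{j=1}^{J-1}\operatorname{sign}(l_j)(F_{j+1}-F_j).
\]
For any affine function $l$ and a sufficiently large computable integer $n$, we have on $\Omega$
\[
\operatorname{sign}(l_j)\,l=|nl_j+l|-|nl_j|,\qquad l=|n+l|-|n|.
\]

List all affine functions that occur as rows of $W_0$, beginning with the constant $1$. Use separate copies for $G$ and for $(1,F)$. Finally, append six zero rows to $W_0$, with signed unit columns in $C_0$ and zero columns in $G_0$. This gives (i) and (iv).
\end{proof}

\smallskip\noindent\emph{Proof of Theorem \ref{thm:main}.}
Write $\xi=(h,\xi')\in\R\times\R^2$, and let $e^{(1)}$ be the first entry of $e$. Choose a rational $R\ge1+\max_\Omega\|W_0(1,\zeta)\|_1$. In \eqref{eq:family}, take
\[
W=\eta W_0,\quad C=\eta C_0,\quad
\phi=\eta\big(h,\;G_0e,\;Re^{(1)}-\one^\top e\big),
\]
with a rational $\eta\in(0,\frac12]$ to be fixed below. Here $c$ denotes constants computable from the data of Lemma \ref{lem:code} and independent of $\eta,\tau,\gamma$. We have $\|H-I\|\le c\eta$, and Lemma \ref{lem:code}(iv) gives $\{Bu:u\ge0\}=\R^4$. Put $\theta:=\eta^2$.

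For (ii), take the orbit $\zeta_i$ of Lemma \ref{lem:code}(ii). Then $\xi_i=\theta^i(1,\zeta_i)$ is an orbit of $\Phi$, and its gates satisfy
\begin{equation}\label{eq:margin}
E\xi_i+D|W\xi_i|\ge\min(c_0,1)\,\theta^{i+1}\one,\qquad0\le i<N.
\end{equation}
Replace $\xi_0$ by $-\xi_0$. Since $|W\xi_0|$ is unchanged, this is still an orbit, and only the first gate at stage $0$ changes sign. Lemma \ref{lem:div} proves (ii).

For (i), we must control solutions with arbitrary boundary data. We measure their departure from the simulation by
\[
\delta_i:=\|a_i-[W\xi_i]_+\|+\|b_i-[-W\xi_i]_+\|.
\]
Suppose stage $i$ is shut. Then $\eta h_i>\tau$ and $s_i=-2\tau\one$. From \eqref{eq:a}--\eqref{eq:r},
\begin{equation}\label{eq:defect}
\delta_i\le c(\eta\|r_{i+1}\|+\tau),\qquad\|r_i\|\le c\eta(\delta_i+\tau).
\end{equation}

If column $j$ of $C$ is zero, then $r_{i+1}$ does not enter entry $j$ of $\chi_i$. Entry $j$ of $e_i$ then differs from that of $|W\xi_i|$ by at most $c\tau\le c\eta h_i$. By Lemma \ref{lem:code}(iv), this applies to $e_i^{(1)}$ and to all entries used by $G_0$. The three middle gates thus give $G(\xi_i'/h_i)\ge-c\one$, and Lemma \ref{lem:code}(i) gives $\|\xi_i\|\le ch_i$. The last gate gives $\one^\top e_i\le c\eta h_i$. Since $a_i,b_i\ge-\tau\one$, it follows that $\|a_i\|+\|b_i\|\le c\eta h_i$. Therefore
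\[
\delta_i\le ch_i,\qquad\|\xi_{i+1}\|\le c\eta^2h_i.
\]
Together with \eqref{eq:defect}, these bounds let us compute an $\eta$ such that $\|H-I\|\le\frac12$ and, whenever stages $i$ and $i+1$ are shut,
\begin{equation}\label{eq:halve}
h_{i+1}\le\tfrac12h_i,\qquad\delta_i\le\tfrac12\delta_{i+1}+c\tau.
\end{equation}

Suppose that for every $L$ some solution has $L$ consecutive shut stages. Shift these stages to $\I_{0:L-1}$ and scale the solution so that $h_0=1$. The scaled bound $\tau_L$ satisfies $\tau_L<\eta h_{L-1}\le2^{1-L}$. By \eqref{eq:halve},
\[
\delta_i\le c\,2^{i+1-L}+2c\tau_L\longrightarrow0\qquad(L\to\infty)
\]
for every fixed $i$. The vectors $\xi_0$ are bounded, so along a subsequence they converge to some $(1,\zeta_0)$. Since $\|e_i-|W\xi_i|\|\le\delta_i$, induction gives
\[
\xi_i\to\bar\xi_i:=\Phi^i(1,\zeta_0),\qquad e_i\to|W\bar\xi_i|.
\]
The middle gates yield $G_0|W_0\bar\xi_i|\ge0$ for all $i$. By Lemma \ref{lem:code}(i) and a second induction, $\bar\xi_i=\theta^i(1,\zeta_i)$ with $\zeta_i\in\Omega$ and $\zeta_{i+1}=F(\zeta_i)$. By Lemma \ref{lem:code}(iii), the machine is immortal.

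For a mortal machine, the number of consecutive shut stages is therefore bounded. Lemma \ref{lem:open} proves (i).\hfill$\blacksquare$

\begin{remark}
If $A$ is Schur stable, \eqref{eq:adj} gives \eqref{eq:l2} directly, so Property \ref{prop:ads} always holds. Theorem \ref{thm:main} needs just one unstable mode. For $\tau=0$, the data in (ii) can be arbitrarily small. For $\tau>0$, the origin is interior to the input set, and the data in (ii) grow with $N$.
\end{remark}

We next determine which weaker form of decay is guaranteed.

\begin{property}[State decay with exponent $\alpha$]\label{prop:hol}
For every bounded set of boundary data, there is a sequence $\varepsilon_i\to0$ such that, for all $N$, solutions with data in this set satisfy
\[
\|\Delta x_i\|\le\varepsilon_i\|\Delta x_0\|^\alpha+\varepsilon_{N-i}\|\Delta\lambda_N\|^\alpha.
\]
\end{property}

\begin{theorem}[H\"older threshold]\label{thm:hol}
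Consider the instances of Assumption \ref{ass:2} in which every state can be steered to the origin by finitely many nonnegative inputs.
\begin{enumerate}
\item[(i)] For $0<\alpha<\frac12$, every such instance has Property \ref{prop:hol} with exponentially decaying $\varepsilon_i$.
\item[(ii)] For each $\alpha\in[\frac12,1]$, Property \ref{prop:hol} is undecidable on the rational instances, already for $n_x=4$ and $\tau=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first derive a turnpike estimate of the familiar kind \cite{damm}. Steer each signed unit vector to zero with nonnegative inputs, padding with zeros to a common length $L$. Let $\tilde w$ be one of these trajectories, started at time $i\le N-L$. By \eqref{eq:kkt}, every solution satisfies
\[
\lambda_i^\top\tilde x_i=\sum_{j=i}^{i+L-1}\big(w_j^\top H\tilde w_j-\mu_j^\top\tilde u_j\big)\le\sum_{j=i}^{i+L-1}w_j^\top H\tilde w_j.
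\]
Thus \eqref{eq:obs} holds between any solution and the zero solution. Put $S_k:=\sum_{i=k}^{N-k}\|z_i\|^2$. For $k<N-k$, Lemma \ref{lem:energy} on $\I_{k:N-k}$ gives $S_k\le c(S_k-S_{k+1})$. It also gives $S_0\le c\|d\|^2$. Hence, for some $\rho\in(0,1)$,
\begin{equation}\label{eq:turnpike}
\|z_i\|\le c\rho^{\min(i,N-i)}\|d\|.
\end{equation}

Now let the data be bounded, and suppose $\Delta\lambda_N=0$. By \eqref{eq:diss}, $V_i$ decreases to $V_N=0$. For $i\ge1$, the dynamics and \eqref{eq:turnpike} give
\begin{align*}
\|\Delta x_i\|^2&\le c(V_{i-1}-V_i)\le c\min(V_0,V_{\lfloor i/2\rfloor})\\
&\le c'\min(\|\Delta x_0\|,\rho^i)\le c'\|\Delta x_0\|^{2\alpha}\rho^{(1-2\alpha)i}.
\end{align*}
The case $i=0$ is immediate. If instead $\Delta x_0=0$, then $-V_i$ increases from zero. Comparing with the indices $N$ and $N-\lfloor(N-i)/2\rfloor$ gives $\|\Delta x_i\|^2\le c'\min(\|\Delta\lambda_N\|,\rho^{N-i})$. Changing one boundary value at a time proves (i).

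For (ii), use the construction of Theorem \ref{thm:main} with $\tau=0$ and $\gamma=1/\theta$. This is allowed because $\eta$ does not depend on $\gamma$. A mortal machine gives Property \ref{prop:ads}, and hence Property \ref{prop:hol}.

An immortal machine gives, by \eqref{eq:margin}, a bounded infinite orbit $\xi_i$ of $\Phi$ whose gates are at least $c\theta^i$, with $0<c\le1$. On $\I_{0:N}$, this orbit defines a solution with $r=0$, $v^\pm=0$, and $y=p=0$. Put $\delta:=c\theta^{2N}$, and replace $y$ and $p$ by
\[
y_i=\gamma^i\delta,\qquad p_i=\delta\sum_{j=i}^{N-1}\gamma^{2j-i}<c\theta^i.
\]
All stages remain shut, so this is a second solution. The two satisfy
\[
\Delta\lambda_N=0,\qquad\|\Delta x_0\|=\delta,\qquad\|\Delta x_N\|=\sqrt{c\delta}.
\]
Property \ref{prop:hol} with $\alpha\ge\frac12$ would require $\varepsilon_N\ge\sqrt c$ for all $N$, so it fails.
\end{proof}

\begin{remark}
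In the last construction, $\Delta p_0\to c/(\gamma^2-1)$ while $\delta\to0$. Thus (i) cannot extend to the adjoints with any positive exponent. Part (i) does show that one iteration from a bounded guess gives states whose error is exponentially small in $\omega$. What fails in Theorem \ref{thm:main}(ii) is the removal of the remaining primal-dual error by further iterations.
\end{remark}

\section{An Explicit Example}\label{sec:example}

Nonconvergence alone needs only two states. Take \eqref{eq:family} with scalar $\xi=h$ and with $W=C=E=\frac12$, $D=0$, $\gamma=4$, and $\tau=0$. The four inputs are nonnegative, and
\begin{align*}
h_{i+1}&=\tfrac12(a_i+b_i),\qquad y_{i+1}=4y_i+v_i^+-v_i^-,\\
2\ell&=y^2+\tfrac14h^2+\tfrac12(a-b-h)^2+\tfrac14(a+b)^2\\
&\quad+(v^++\tfrac12h)^2+(v^-+\tfrac12h)^2.
\end{align*}
The cost is positive definite, $(A,B)$ is controllable, and every state can be steered to zero in one step. Here $\Phi(h)=|h|/4$, and the only gate is $h/2$.

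Lemma \ref{lem:div} applies with $x_0^*=(-1,0)$ and $\lambda_N^*=(4^{-N},0)$. The scheme therefore fails to converge for every overlap, every regular partition, and almost every guess. For two blocks, put $n:=N_1+\omega$. By \eqref{eq:linear}, two iterations near the solution multiply the interface error in $y$ by
\[
-\frac{m_2}{m_1}=-\frac{16^N-16^n}{16^n+104}.
\]
For the smallest case, $N=3$ and $\omega=1$, this factor is $-32/3$.

The example nevertheless satisfies \eqref{eq:turnpike}. Plots of perturbed state and adjoint trajectories, as used in \cite{sfzz}, would show them merging in the middle of the horizon. Neither such plots nor an exponential steady-state turnpike establishes ADS. The deviations must be small \emph{relative to the perturbation}, as in Theorem \ref{thm:char}(e) and (f).

\section{Conclusions}\label{sec:conclusion}

Decay of sensitivity is necessary and sufficient for horizon-independent convergence of local methods, and it has a finite certificate whenever it holds. For LQ problems with input bounds, however, its presence is undecidable and the required overlap has no computable bound. Any decidable sufficient condition must therefore miss some problems on which the scheme converges uniformly. Under null controllability, decay of the states is guaranteed precisely for H\"older exponents below $1/2$. Our reduction fixes the number of states but lets the number of inputs grow. Decidability for a single input, or for two or three states, remains open.

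\begin{thebibliography}{99}
\bibitem{sfzz} S. Shin, T. Faulwasser, M. Zanon, and V. M. Zavala, ``A parallel decomposition scheme for solving long-horizon optimal control problems,'' in \emph{Proc. IEEE CDC}, 2019. arXiv:1903.01055.
\bibitem{na2020} S. Na and M. Anitescu, ``Exponential decay in the sensitivity analysis of nonlinear dynamic programming,'' \emph{SIAM J. Optim.}, vol. 30, 2020.
\bibitem{na2022} S. Na, S. Shin, M. Anitescu, and V. M. Zavala, ``On the convergence of overlapping Schwarz decomposition for nonlinear optimal control,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.
\bibitem{shin2021} S. Shin and V. M. Zavala, ``Controllability and observability imply exponential decay of sensitivity in dynamic optimization,'' arXiv:2101.06350, 2021.
\bibitem{zhao} H. Zhao, M. Anitescu, and S. Na, ``Overlapping Schwarz scheme for linear-quadratic programs in continuous time,'' arXiv:2510.04478, 2025.
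\bibitem{bhan} L. Bhan, M. W. Mahoney, and S. Na, ``An adaptive, parallel, and inexact Newton method for large-scale nonlinear optimal control,'' arXiv:2609.33206, 2026.
\bibitem{xu} W. Xu and M. Anitescu, ``Exponentially accurate temporal decomposition for long-horizon linear-quadratic dynamic optimization,'' \emph{SIAM J. Optim.}, vol. 28, 2018.
\bibitem{shin2020} S. Shin, M. Anitescu, and V. M. Zavala, ``Overlapping Schwarz decomposition for constrained quadratic programs,'' in \emph{Proc. IEEE CDC}, 2020. arXiv:2003.07502.
\bibitem{lin} Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman, ``Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{damm} T. Damm, L. Gr\"une, M. Stieler, and K. Worthmann, ``An exponential turnpike theorem for dissipative discrete time optimal control problems,'' \emph{SIAM J. Control Optim.}, vol. 52, 2014.
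\bibitem{sperl} L. Gr\"une and M. Sperl, ``Decaying sensitivity of the zero solution for a class of nonlinear optimal control problems,'' arXiv:2602.05020, 2026.
\bibitem{bbkt} V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, ``The stability of saturated linear dynamical systems is undecidable,'' \emph{J. Comput. Syst. Sci.}, vol. 62, 2001.
\bibitem{lofberg} J. L\"ofberg, ``The global asymptotic stability problem for linear MPC is undecidable,'' arXiv:2609.09930, 2026.
\bibitem{hooper} P. K. Hooper, ``The undecidability of the Turing machine immortality problem,'' \emph{J. Symbolic Logic}, vol. 31, pp. 219--234, 1966.
\bibitem{kcg} P. Koiran, M. Cosnard, and M. Garzon, ``Computability with low-dimensional dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol. 132, 1994.
\bibitem{boldrin} M. Boldrin and L. Montrucchio, ``On the indeterminacy of capital accumulation paths,'' \emph{J. Econ. Theory}, vol. 40, 1986.
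\bibitem{dobrushin} R. L. Dobrushin and S. B. Shlosman, ``Constructive criterion for the uniqueness of Gibbs field,'' in \emph{Statistical Physics and Dynamical Systems}. Birkh\"auser, 1985.
\bibitem{bemporad} A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, ``The explicit linear quadratic regulator for constrained systems,'' \emph{Automatica}, vol. 38, 2002.
\end{thebibliography}

\end{document}
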